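# Diluted spherical P-spin Hamiltonians and the limit of information storage in their ground states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the storage of one delocalized message in the ground state of a spherical $P$-spin Hamiltonian with $M$ arbitrary couplings between distinct spins, for $N\to\infty$ at fixed $P\ge3$. For odd $P$ we find the optimal magnetization $m$ throughout each range $N^{k/2}\ll M\ll N^{(k+1)/2}$, $2\le k<P$: it is a constant below one, given by a weighted Chebyshev polynomial. For even $P$ and $M=\alpha N$ noiseless couplings, $\alpha\ge1$, the optimal $1-m^2$ has order $\alpha^{-1/(P-2)}$. At fixed $\alpha$ the optimal magnetization tends to zero as $P\to\infty$.

&nbsp;

Sourlas [1] turned Derrida's $P$-spin model [2] into an error-correcting code. A binary message $\xi$ of length $N$ is written into $M=\alpha N$ couplings $J_e=\xi^e$ of the Hamiltonian

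$$H=-f,\qquad f(x)=\sum_{e}J_e\,x^e,\qquad x^e=\prod_{i\in e}x_i, \tag{1}$$

where each $e$ is a set of $P$ distinct sites. The message is read back as the ground state, and large $P$ gives the best codes. Saakian [3] asked whether continuous spins on a sphere can serve the same purpose. Using the replica solution of [4], he found the ferromagnetic threshold of the fully connected model at $P\to\infty$. He also argued that a homogeneous connectivity keeps the message as the ground state, and he left the diluted model open.

The fully connected problem has since been treated rigorously [5,6]. For diluted ferromagnets, scaling arguments and simulations indicate that the norm condenses on a few spins when $M\ll N^{P/2}$ [7,8]. Above that scale, random dilution approximates the fully connected ferromagnet. This was shown with logarithmic losses in [9,10] and without them by Lucca and Pesenti [11]; see also [12]. These works concern a given random ensemble, or the approximation of a given tensor.

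How much can be stored below $N^{P/2}$ if the couplings and their positions are chosen freely? We shall see that a condensate can coexist with a positive magnetization, and that the best attainable value depends on the parity of $P$. We first bound it between the scales $N^{k/2}$ and construct Hamiltonians that reach the bounds. We then treat $M=\alpha N$. The conclusions are collected in the theorem at the end.

We scale spins and messages to unit Euclidean norm and write $x_S$ for the restriction of $x$ to a set $S$. Messages are assumed to satisfy

$$\sum_i\xi_i^4\le \frac4N,\qquad\text{so that}\qquad \|\xi_S\|^2\le2\sqrt{|S|/N}\quad\text{for all }S. \tag{2}$$

This covers every binary message and, with probability tending to one, a uniform point of the sphere.

Let $m(f)$ be the smallest value of $|\langle x,\xi\rangle|$ over the ground states of (1), that is, over the maximizers of $f$ on the unit sphere. Let $m_*$ be the supremum of $m(f)$ over all nonzero $f$ with at most $M$ nonzero real couplings. Let $m_+$ be the same supremum over *unfrustrated* $f$. These have $J_es^e\ge0$ for all $e$, where $s_i=\operatorname{sgn}\xi_i$ and $\operatorname{sgn}0=1$. The rule $J_e=\xi^e$ of [3] is unfrustrated for every connectivity. Unless stated otherwise, limits are taken as $N\to\infty$ at fixed $P\ge3$, along any sequence of messages obeying (2).

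For upper bounds we normalize $\max f=1$ and let $x$ be any ground state. Then

$$f(y)\le\|y\|^P,\qquad |J_e|\le P^{P/2},\qquad \sum_e|e\cap S|\,J_ex^e=P\|x_S\|^2 \tag{3}$$

for all $y$, $e$ and $S$. The second relation follows by testing a vector with entries $\pm P^{-1/2}$ on $e$. The third is the Lagrange condition $\partial_if(x)=Px_i$, multiplied by $x_i$ and summed over $S$.

Consider first $M=o(N^{(k+1)/2})$ with $2\le k<P$. Choose $K\to\infty$ so that $M(K/\sqrt N)^{k+1}\to0$. Put $S=\{i:|x_i|>K/\sqrt N\}$, $u=x_S$ and $v=x-u$. Let $f_j$ be the sum of the terms $J_ex^e$ with $|e\setminus S|=j$. Since $|S|\le N/K^2$, (2) and (3) give

$$|\langle x,\xi\rangle|\le\|v\|+o(1),\qquad f_j\to0\quad(j>k). \tag{4}$$

If $f$ is unfrustrated, every term $J_ex^e$ is nonnegative, because otherwise the vector $(s_i|x_i|)$ would beat $x$. Hence $P\|v\|^2=\sum_j jf_j\le k+o(1)$, and

$$m_+^2\le k/P+o(1). \tag{5}$$

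For couplings of arbitrary signs we need the binary forms

$$\Gamma(a,b)=\sum_{j=0}^k\gamma_j\,a^{P-j}b^j,\qquad g(\theta)=\Gamma(\cos\theta,\sin\theta), \tag{6}$$

and the number

$$\mu_{P,k}=\sup\{\,|\sin\theta|:\ \theta\text{ maximizes }|g|\text{ for some nonzero }g\text{ of the form (6)}\}. \tag{7}$$

Let $P$ be odd, so that $|f(y)|\le\|y\|^P$. Taking $y=au+bv$ gives

$$\Big|\sum_jf_j\,a^{P-j}b^j\Big|\le\big(a^2\|u\|^2+b^2\|v\|^2\big)^{P/2}.$$

In particular the $f_j$ are bounded. Take any subsequence along which they converge and $\|v\|\to\sin\theta_0$, with $0<\theta_0\le\pi/2$. By (4) the limiting form $\Gamma$ is of type (6), and $\Gamma(1,1)=1$.

If $\theta_0=\pi/2$, the polynomial $\Gamma(a,1)$ is bounded and hence constant, which contradicts $\Gamma(0,1)=0$. Otherwise $g(\theta)=\Gamma(\cos\theta/\cos\theta_0,\ \sin\theta/\sin\theta_0)$ is of type (6) and satisfies $|g|\le1=g(\theta_0)$. Therefore

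$$m_*\le\mu_{P,k}+o(1)\qquad(P\text{ odd}). \tag{8}$$

We now show that every form (6), with $2\le k\le P$, can be realized once $M/N^{k/2}\to\infty$. For a family $E$ of $j$-subsets of $n$ sites put

$$\Phi_E(y)=\frac{n^{j/2}}{|E|}\sum_{U\in E}y^U .$$

Call a sequence of families *mixing* if, as $n\to\infty$,

$$\sup_{\|y\|\le1}\Big|\Phi_E(y)-\Big(n^{-1/2}\sum_iy_i\Big)^j\Big|\to0. \tag{9}$$

The family of all $j$-subsets is mixing. This is trivial for $j=0,1$. For $j\ge2$ and $\|y\|\le1$ it follows from

$$\Big|\,j!\sum_{|U|=j}y^U-\Big(\sum_iy_i\Big)^j\Big|\le C_j\|y\|^2\Big(1+\Big|\sum_iy_i\Big|\Big)^{j-2}. \tag{10}$$

To obtain (10), expand in power sums by Newton's identities. Every term except the leading one contains a power sum of order at least two, and these are at most $\|y\|^2$ in modulus.

For $j\ge2$ and any $\omega\to\infty$ there are also mixing families with $n\ll|E|\le\omega n^{j/2}$. Here we use two known results.

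- For fixed even $d\ge4$ and all large $n$, some $d$-regular graph has all nontrivial eigenvalues at most $2\sqrt{d-1}+1$ in modulus [13]. Letting $d$ grow slowly settles $j=2$.
- Let $j\ge3$, and keep each $j$-set independently with probability $\pi$, where $\pi n^{j/2}\to\infty$. Then $\sup_{\|y\|\le1}|\sum_U(1_{U\in E}-\pi)y^U|=o(\pi n^{j/2})$ with probability tending to one [11, Theorem 3.1 and the proof of Theorem 1.3]. Since $|E|\sim\pi\binom nj$, this gives (9).

Reserve $L$ sites for the condensate and put $n=N-L$. Let $L,\omega\to\infty$ so slowly that $L=o(N)$ and $L^P\omega N^{k/2}=o(M)$. Let $D_r$ be the family of all $r$-subsets of the reserved sites. On the other sites take mixing families $E_0,\dots,E_k$, complete for $j\le1$ and sparse as above for $j\ge2$.

Let $\xi'$ be $\xi$ with the reserved entries, and those exceeding $K/\sqrt n$ in modulus, set to zero. If $K\to\infty$, then $\|\xi-\xi'\|\to0$ by (2). Put $u_i=s_ix_i$ on the reserved sites and $y_i=\sqrt n\,\xi'_ix_i$ on the others, and define

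$$f(x)=\sum_{j=0}^k\gamma_j\,\Phi_{D_{P-j}}(u)\,\Phi_{E_j}(y). \tag{11}$$

Its couplings lie in a set of at most $M$ positions that does not depend on $\xi$. We have $\|y\|\le K$. So if $K$ grows slowly enough, (9) gives, uniformly on the sphere,

$$f(x)=\Gamma(a,b)+o(1),\qquad a=L^{-1/2}\sum_iu_i,\qquad b=\frac{\langle x,\xi'\rangle}{\|\xi'\|}=\langle x,\xi\rangle+o(1). \tag{12}$$

This construction tolerates noise. Multiply the couplings by independent signs $\chi_e$, equal to $-1$ with a fixed probability $p<1/2$. In the $j$-th product of (11), weight each monomial by $\chi_e-\mathbb E\chi_e$. We claim that the resulting polynomial tends to zero in probability, uniformly for $\|u\|,\|y\|\le1$.

Fix $\Lambda$, and obtain $u',y'$ by deleting the entries of modulus above $\Lambda/\sqrt L$ and $\Lambda/\sqrt n$ respectively. Then $\|u-u'\|_1\le\sqrt L/\Lambda$ and $\|y-y'\|_1\le\sqrt n/\Lambda$. Write $D=D_{P-j}$ and $E=E_j$. By (9), the deleted monomials contribute at most

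$$2\big[\Phi_D(|u|)\Phi_E(|y|)-\Phi_D(|u'|)\Phi_E(|y'|)\big]\le2P/\Lambda+o(1).$$

What remains is a polynomial on a box, affine in each variable, so its modulus is largest at a corner. There it equals $\Lambda^P$ times an average of $|D||E|$ independent centered variables bounded by 2. For $j\ge1$ there are at most $2^N$ corners and $|D||E|\gg N$. For $j=0$ there are $2^L$ corners and $|D|\gg L$. Hoeffding's inequality and a union bound, followed by $\Lambda\to\infty$, prove the claim. Thus, for $K$ growing slowly enough, (12) holds in probability for the noisy $f$, with $(1-2p)\Gamma$ in place of $\Gamma$.

The pair $(a,b)$ ranges over the unit disc. By (12), its value at any ground state approaches the set of maximizers of $\Gamma$. These lie on the unit circle whenever $\max\Gamma>0$. We make three choices.

- For $\Gamma=a^{P-k}b^k$ the Hamiltonian (11) is unfrustrated, and the maximizers have $b^2=k/P$. This matches (5).
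- For odd $P$, take a form whose $|g|$ is maximal at $\theta_0$, and use $\Gamma(a,\lambda b)$ with $\lambda>1$. On the circle write $(a,\lambda b)=r(\cos\theta,\sin\theta)$. The modulus of the form is $r^P|g(\theta)|$, and $r\ge1$ increases strictly with $|\sin\theta|$. Every maximizer therefore has $|\sin\theta|\ge|\sin\theta_0|$, and so $|b|\ge|\sin\theta_0|/\lambda$. A diagonal argument with $\lambda\to1$ matches (8).
- For even $P$, take $k=2$ and $\Gamma=a^{P-2}(b^2-Ra^2)$. On the circle this form is positive only where $b^2>R/(1+R)$. Letting $R\to\infty$ slowly gives magnetization tending to one whenever $M/N\to\infty$.

The last choice explains the role of parity. It suppresses the condensate by a large penalty, which for odd $P$ would become a reward under $x\to-x$.

Next we compute $\mu_{P,k}$ for odd $P$ and $2\le k<P$. With $t=\tan\theta$, the functions (6) are $q(t)w(t)$, where $\deg q\le k$ and $w=(1+t^2)^{-P/2}$. Let $q_k$ be the monic polynomial of degree $k$ that minimizes $\sup_{\mathbb R}|q|w$, rescaled so that this supremum is 1. By Chebyshev's alternation theorem it is unique, hence even or odd, and $q_kw$ takes the values $\pm1$ alternately at $k+1$ points. Let $\tau$ be the largest point where $|q_k|w=1$. If $|q|w\le1$, Lagrange interpolation at the alternation points gives $|q(t)|\le|q_k(t)|$ for $|t|>\tau$. Hence

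$$\mu_{P,k}=\frac{\tau}{\sqrt{1+\tau^2}}. \tag{13}$$

The same argument applies to any function (6) that attains its maximal modulus with alternating signs at $k+1$ points of $(-\pi/2,\pi/2)$. For $k=P-1$ one such function is $\cos P\theta$. For $k=2$ one is

$$\cos^{P-2}\theta\,\Big(\sin^2\theta-\frac{Pz-2}{P-2}\Big),\qquad\text{where}\quad 2(1-z)^{P/2}=Pz-2,\quad \frac2P<z<1,$$

whose extrema are at $\sin^2\theta=0$ and $\sin^2\theta=z$. Thus

$$\mu_{P,P-1}=\cos\frac{\pi}{2P},\qquad \mu_{P,2}^2=z,\qquad \lim_{P\to\infty}P\mu_{P,2}^2=2.556\ldots \tag{14}$$

The values $\mu_{P,k}$ increase strictly with $k$. Suppose that $q_k$ and $q_{k+1}$, with $k+1<P$, had the same $\tau$. The derivative of $q_{k+1}w$ has at most $k+2$ zeros, so $\tau$ is the last of its $k+2$ alternation points. For a suitable sign, $q_{k+1}\mp q_k=(t-\tau)^2h(t)$ with $\deg h=k-1$, and $h$ has weakly alternating signs at the other $k+1$ points. Its $k$-th divided difference at these points is zero and is a sum of terms of one sign. So $h$ vanishes at all of them, which is impossible. Also $\mu_{P,P}=1$.

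At large $P$ the steps approach an arc of a circle:

$$\mu_{P,k}^2\to1-(1-\kappa)^2\qquad\text{as }P\to\infty,\ \ k/P\to\kappa\in(0,1). \tag{15}$$

For the upper bound we use a theorem on Lorentz's incomplete polynomials [14,15]. A nonzero polynomial in $s$ of degree at most $P$, divisible by $s^{P-k}$, attains its maximal modulus over $[0,1]$ only at points $s\ge(1-k/P)^2$. Since $(q_kw)^2$ is such a polynomial in $s=\cos^2\theta$, we get $\mu_{P,k}^2\le1-(1-k/P)^2$.

For the lower bound put $\nu=P-k$ and $g=\cos^\nu\theta\;C_k^{\nu}(\sin\theta)$, where $C_k^\nu$ is the Gegenbauer polynomial. This $g$ is of type (6), $|g|$ is even, and [16, §4.7]

$$g''+Vg=0,\qquad V=P^2-\frac{\nu(\nu-1)}{\cos^2\theta}.$$

Fix $0<\theta_1<\theta_2<\pi/2$ with $\cos\theta_2>1-\kappa$. For large $P$, the function $V$ is decreasing on $[0,\theta_2]$ and exceeds a positive multiple of $P^2$ there. By Sturm's comparison theorem $g$ has two zeros in $[\theta_1,\theta_2]$, hence a critical point $\theta_c$. Sonin's function $g^2+g'^2/V$ has derivative $-V'g'^2/V^2\ge0$, so $|g|\le|g(\theta_c)|$ on $[0,\theta_c]$. Thus $\mu_{P,k}\ge\sin\theta_1$, and (15) follows.

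We turn to the regime of [3], namely $M=\alpha N$ with fixed $\alpha\ge1$. Two upper bounds will be proved, both valid for either parity. Both test (3) on vectors with partly random signs, an idea used for bounded-degree constraint satisfaction in [17,18].

Let $x$ be a ground state of a normalized $f$, and put $\ell=\ln N$. From now on a coupling means a set $e$ with $J_e\ne0$, and the degree of a site is the number of couplings containing it. Divide the sites into

$$A=\{i:|x_i|>\ell^{-2}\},\qquad B=\{i\notin A:\deg i\le\ell\},\qquad W=\{i\notin A:\deg i>\ell\}.$$

Then $|A|\le\ell^4$ and $|W|\le P\alpha N/\ell$. Call a coupling *minor* if it has at least two sites in $B$ and at least three outside $A$. We have

$$\sum_{e\text{ minor}}|J_ey^e|=O(\ell^{-1/2})\qquad\text{if }\|y\|\le P\text{ and }|y_i|\le2\ell^{-3/2}\text{ for all }i\notin A. \tag{16}$$

Indeed, each term is at most $C_P\ell^{-3/2}(y_i^2+y_j^2)$ for two of its sites $i,j\in B$, and each site of $B$ occurs at most $\ell$ times.

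The first bound concerns large $P$. Put $\Delta=P^3\alpha$, let $S$ consist of $A$ and the sites of degree above $\Delta$, and write $u=x_S$, $v=x-u$. By (2), $\|\xi_S\|^2\le2/P+o(1)$. Suppose that $\|v\|^2\ge1/P$. For large $N$, couplings with three or more sites outside $S$ are minor. So (3), applied to the complement of $S$, and (16) give

$$\sum_{|e\setminus S|\in\{1,2\}}|J_ex^e|\ge\tfrac12-o(1).$$

In particular $u\ne0$. Say that two couplings $e,e'$ in this sum conflict if some coupling meets both $e\setminus S$ and $e'\setminus S$. Each conflicts with at most $2P\Delta^2$ couplings, itself included. Greedy colouring yields a family $\mathcal F$, with no conflicts between distinct members, such that

$$\sum_{e\in\mathcal F}|J_ex^e|\ge\frac{1-o(1)}{4P\Delta^2}.$$

The sets $e\setminus S$, $e\in\mathcal F$, are disjoint and nonempty. We may therefore draw signs $\varepsilon_i$ uniformly, subject to $J_e\varepsilon^e>0$ for all $e\in\mathcal F$. A product $\varepsilon^{e'}$ then has mean zero unless $e'$ is a symmetric difference of members of $\mathcal F$. The symmetric difference of two or more members is not a coupling, since it would create a conflict.

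Put $\lambda=\sqrt{1-1/P}/\|u\|\ge1$. Let $Y_i=\lambda\varepsilon_i|x_i|$ on $S$ and $Y_i=P^{-1/2}\varepsilon_i|x_i|$ elsewhere. Then $\|Y\|\le1$, and

$$1\ge\mathbb Ef(Y)=\sum_{e\in\mathcal F}|J_eY^e|\ge(1-o(1))\frac{\lambda^{P-2}}{4P^2\Delta^2}.$$

As $(1-1/P)^{(P-2)/2}>0.6$, this gives $(1-\|v\|^2)^{-(P-2)/2}\le7P^8\alpha^2$ for large $N$. Hence $\|v\|^2\le2\ln(7P^8\alpha^2)/(P-2)$, which also holds when $\|v\|^2<1/P$. Since $|\langle x,\xi\rangle|\le\|v\|+\|\xi_S\|$, there is an absolute constant $C$ with

$$\limsup_{N\to\infty}m_*^2\le C\,\frac{\ln(P\alpha)}P. \tag{17}$$

The second bound concerns large $\alpha$. Put

$$B_0=\{i\in B:|x_i|\le32/\sqrt N\},\qquad \rho=\max\big(\|x_{A\cup W}\|,\ \ell^{-1/2}\big).$$

We shall prove that

$$\|x_{B_0}\|^2\le C_P\sqrt\alpha\,\rho^{P-2}+o(1), \tag{18}$$

where $C_P$ denotes constants depending only on $P$.

Use the last identity of (3) with $S=B_0$. Minor couplings contribute $o(1)$ by (16). Any other coupling that meets $B_0$ has either exactly one site in $B$ (type I), or two sites in $B$ and the rest in $A$ (type II). Group these couplings by their type and by $T=e\cap A$. There are $O(\ell^{4P})$ groups, and each term is $O(N^{-1/2})$. Groups with fewer than $\ell^4$ members therefore contribute $o(1)$ in total. We claim that a group with $n\ge\ell^4$ members contributes at most

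$$C_P\,|x^T|\,\rho^{d}\sqrt{n/N}, \tag{19}$$

where $d=|e\cap W|$ equals $P-1-|T|$ for type I and $0$ for type II.

For a group of type II, let $q$ be the symmetric bilinear form with

$$q(y,y)=\sum_{\{i,j\}\subset B}J_{T\cup\{i,j\}}\,y_iy_j.$$

The contribution is $2x^Tq(x_I,x_B)$, where $I$ consists of the at most $2n$ sites of $B_0$ that occur in the group. Write $x_I=32\sqrt{2n/N}\,y$, so that $\|y\|\le1$ and $|y_i|\le\ell^{-2}$. Let $y'$ be either of $y\pm x_B$, and extend it by entries $\pm1$ on $T$. By (16), the value of $f$ at this vector is $\pm q(y',y')+o(1)$. Both signs occur because $T$ is nonempty. So (3) gives $|q(y',y')|\le C_P$. Polarization gives $|q(y,x_B)|\le C_P$, which proves (19).

For a group of type I, put $w=x_W/\rho$ and

$$c_i(w)=\sum_{U\subset W,\ |U|=d}J_{T\cup U\cup\{i\}}\,w^U\qquad(i\in B_0).$$

The contribution is $x^T\rho^d\sum_ix_ic_i(w)$. Let $n_i\le\ell$ be the number of couplings in $c_i$, so that $\sum_i n_i=n$. Take independent uniform signs $\eta_i$ on $T$ and $\varepsilon_i$ on $W$. Define

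$$Y_i=\eta_i\ \ (i\in T),\qquad Y_i=\varepsilon_iw_i\ \ (i\in W),\qquad Y_i=\eta^T\sqrt{n_i/n}\ \operatorname{sgn}c_i(\varepsilon w)\ \ (i\in B_0),$$

and $Y_i=0$ elsewhere. Then $\|Y\|^2\le P+1$ and $|Y_i|\le\ell^{-3/2}$ outside $A$, so (16) applies.

In $\mathbb Ef(Y)$, couplings that miss $B$ have mean zero. Averaging over $\eta$ removes all couplings of type II, and those of type I with $e\cap A\ne T$. Hence (3) gives

$$\sum_i\sqrt{n_i/n}\ \mathbb E|c_i(\varepsilon w)|\le C_P.$$

A polynomial of degree $d$ in independent uniform signs has $L^2$ norm at most $3^d$ times its $L^1$ norm [19, Theorem 9.22]. Together with Cauchy–Schwarz, this yields

$$|c_i(w)|\le\sqrt{n_i}\,\big(\mathbb E\,c_i(\varepsilon w)^2\big)^{1/2}\le3^d\sqrt{n_i}\ \mathbb E|c_i(\varepsilon w)|.$$

Thus $\sum_i|c_i(w)|\le C_P\sqrt n$, and (19) follows from $|x_i|\le32/\sqrt N$.

Now sum (19) over the groups with a given type and a given $|T|$. We have $\sum_T(x^T)^2\le\rho^{2|T|}$, and the group sizes add up to at most $\alpha N$. By Cauchy–Schwarz, type I contributes at most $C_P\sqrt\alpha\,\rho^{P-1}$ and type II at most $C_P\sqrt\alpha\,\rho^{P-2}$. This proves (18).

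At most $N/1024+o(N)$ sites lie outside $B_0$, so by (2) the norm of $\xi$ on them is at most $1/4+o(1)$. If $|\langle x,\xi\rangle|\ge1/2$, it follows that $\|x_{B_0}\|\ge1/4-o(1)$. Then (18) gives $\rho^2\ge c_P\alpha^{-1/(P-2)}$, and so $\rho=\|x_{A\cup W}\|$ for large $N$. Since $|A\cup W|=o(N)$, (2) gives $\langle x,\xi\rangle^2\le1-\rho^2+o(1)$. Taking $c_P\le3/4$ covers the case $|\langle x,\xi\rangle|<1/2$ as well. We obtain

$$\liminf_{N\to\infty}\,(1-m_*^2)\ge c_P\,\alpha^{-1/(P-2)}. \tag{20}$$

It remains to reach the order in (20) for even $P\ge4$. Reserve a fixed number $L$ of sites and write $x=(u,v)$, with $u$ on the reserved sites. Let $\zeta$ be the restriction of $\xi$ to the other sites, normalized to unit length.

Cut the circle $\mathbb R/\mathbb Z$ into consecutive arcs of lengths $\zeta_i^2$. Let $\phi_v$ equal $v_i/\zeta_i$ on the $i$-th arc, and set

$$Q(v)=\int_0^1\phi_v(t)\,\phi_v(t+\sqrt2)\,dt.$$

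The arcs and their translates cut the circle into at most $2N$ pieces, so $Q$ has at most $2N$ monomials. None is a square, since the arcs have length $o(1)$. Also $|Q(v)|\le\int\phi_v^2\le\|v\|^2$. A function invariant under an irrational rotation is constant almost everywhere. Hence $Q(v)=\|v\|^2$ exactly when $v$ is a multiple of $\zeta$.

Put

$$\delta=\|u\|^2,\qquad a=\frac1R\sum_iu_i,\qquad h_r(u)=\frac{r!}{R^r}\sum_{|U|=r}u^U.$$

By (10) we can choose $R$, depending only on $P$, so that

$$|h_r-a^r|\le\frac{\delta}{2P}\,(1+a^{P-2})\qquad\text{for }r=P-2\text{ and }r=P. \tag{21}$$

Our Hamiltonian is given by

$$f(x)=h_{P-2}(u)\,Q(v)-\frac{P-2}{P}\,h_P(u). \tag{22}$$

With $\beta=1-\delta+\delta/P\le1-3\delta/4$, (21) gives

$$f\le\beta a^{P-2}-\frac{P-2}Pa^P+\frac\delta P\le\frac2P\beta^{P/2}+\frac\delta P\le\frac2P-\frac{\delta}{2P}.$$

Let $L\ge8PR^2$. The state with $u_i=R/L$ and $v$ parallel to $\zeta$ has $f\ge2/P-2R^2/L$. Every ground state therefore has

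$$\delta\le4PR^2/L\le1/2,\qquad f>1/P.$$

At a ground state $h_{P-2}>0$. Otherwise (21) would give $|a|\le1$, then $|h_{P-2}|\le\delta/P$ and $-h_P\le\delta/P$, and finally $f\le2\delta/P\le1/P$. Consequently $v$ maximizes $Q$ among vectors of its norm, and so is a multiple of $\zeta$. This gives

$$\langle x,\xi\rangle^2\ge1-4PR^2/L-o(1).$$

The number of couplings in (22) is at most $2NL^{P-2}+L^P$. For large $N$ this is at most $\alpha N$ if $L=\lfloor(\alpha/3)^{1/(P-2)}\rfloor$. Enlarging the constant to cover the bounded range of $\alpha$ where $L<8PR^2$, we find

$$\limsup_{N\to\infty}\,(1-m_*^2)\le C_P\,\alpha^{-1/(P-2)}\qquad(P\text{ even}). \tag{23}$$

Here the positions of the couplings depend on the moduli $|\xi_i|$. They are the same for all binary messages.

We have proved the following.

**Theorem.** *Fix $P\ge3$ and let $N\to\infty$. Consider Hamiltonians (1) with at most $M$ couplings, each on $P$ distinct spins, and unit messages satisfying (2).*

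*(a) Let $2\le k\le P$ and $M/N^{k/2}\to\infty$. If $k<P$, assume also that $M/N^{(k+1)/2}\to0$. Then*

$$m_+\to\sqrt{k/P},\qquad m_*\to\begin{cases}\mu_{P,k},&P\text{ odd},\\[2pt] 1,&P\text{ even}.\end{cases}$$

*For odd $P$ we have $\mu_{P,2}<\dots<\mu_{P,P}=1$, and these numbers obey (13)–(15). Each limit can be reached with coupling positions chosen independently of the message. It can still be reached, in probability, when the couplings change sign independently with any fixed probability below $1/2$.*

*(b) Let $M=\alpha N$ with fixed $\alpha\ge1$, without noise. Then $\limsup m_*^2\le C\ln(P\alpha)/P$ for an absolute constant $C$. If $P$ is even, there are constants $c_P,C_P>0$, depending only on $P$, such that*

$$c_P\,\alpha^{-1/(P-2)}\le\liminf\,(1-m_*^2)\le\limsup\,(1-m_*^2)\le C_P\,\alpha^{-1/(P-2)}.$$

With $\alpha N$ couplings, the rule of [3] thus gives $m^2\le2/P+o(1)$ for every connectivity, homogeneous or not. Frustration improves on this. For $N\ll M\ll N^{3/2}$ it raises the optimal $m^2$ from $2/3$ to $3/4$ at $P=3$, and from $1/2$ to $1$ at $P=4$. But in the limit $N\gg P\gg1$ at fixed $\alpha$, where discrete spins do best, no choice of couplings keeps a positive magnetization.

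We have not determined the crossover between the steps, at $M$ proportional to $N^{k/2}$, or the sharp constants in (b). The bounds concern decoding by the ground state. It would be interesting to know whether a Gibbs state at positive temperature can exceed $\mu_{P,k}$.
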